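\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standingassumption}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title[The Davis and Norman Problem with General Utility]{Asymptotics of Arbitrary Order for the Davis and Norman Problem beyond Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study lifetime consumption in the Black-Scholes model with one stock, zero interest and a proportional transaction cost $\lambda$, for smooth utility functions that need not be homothetic. We assume that relative risk tolerance is bounded away from zero, stays uniformly below Merton's well-posedness threshold, and has bounded derivatives with respect to log-consumption. We also assume that the slope of the frictionless stock position, as a function of wealth, stays away from one. We prove that the value function and both boundaries of the no-trade region then have asymptotic expansions of arbitrary order in $\lambda^{1/3}$. The boundary expansions are uniform in wealth, and all coefficients come from an explicit recursion. We also construct approximate shadow prices that close the duality gap to any prescribed order. Expansions of arbitrary order were known for logarithmic utility (Gerhold, Muhle-Karbe and Schachermayer) and for power utility (Choi). In contrast to those cases, the boundary series can diverge under our assumptions.
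\end{abstract}

\maketitle

\section{Introduction}

Under proportional transaction costs, the investor of Merton's consumption problem \cite{merton} leaves the portfolio untouched inside a \emph{no-trade region} near the frictionless optimum. This was found by Magill and Constantinides \cite{mc}, and proved for logarithmic and power utility by Davis and Norman \cite{dn} and by Shreve and Soner \cite{ss}. For a small cost $\lambda$, the region typically has width of order $\lambda^{1/3}$, and the loss of utility has order $\lambda^{2/3}$. Jane\v{c}ek and Shreve \cite{js} identified the leading coefficients.

Gerhold, Muhle-Karbe and Schachermayer \cite{gms}, building on the shadow price of Kallsen and Muhle-Karbe \cite{kmk10}, expanded the boundaries and the value function to \emph{arbitrary} order in $\lambda^{1/3}$. They treat logarithmic utility with a Merton proportion in $(0,1)$. Using \cite{csz}, Choi \cite{choi} extended their result to power utility and all positive Merton proportions other than one. Herdegen, Hobson and Tse \cite{hht} give higher-order terms for Epstein-Zin preferences. All these preferences are homothetic, so the problem reduces to an ordinary differential equation. In \cite{gms,choi}, the expansions then follow from the analytic implicit function theorem.

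For other utility functions there is no such reduction, and one faces a degenerate partial differential equation with two free boundary curves. Soner and Touzi \cite{st} obtained the leading correction to the value function by homogenization, for price dynamics more general than ours; see \cite{pst} for several stocks. Kallsen and Muhle-Karbe \cite{kmk17} formally derived the leading-order policy and welfare loss in great generality. We know of no rigorous expansion of arbitrary order for non-homothetic utility, nor of a rigorous expansion of the true trading boundaries.

In this article we remove homotheticity from the expansions of \cite{gms,choi}. We keep their market and allow any smooth utility that satisfies Assumptions \ref{a:utility} and \ref{a:nondeg}. The first bounds relative risk tolerance and its derivatives. The second says that the frictionless stock position $m(w)$ at wealth $w$ satisfies $\inf|1-m'|>0$. For power utility these are exactly the assumptions of \cite{choi}. Theorem \ref{thm:nt} shows that, for every $n$, the true buying and selling boundaries are located at
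\[
m(w)+\sum_{k=1}^n y_k^\pm(w)\lambda^{k/3}+O\big(w\lambda^{(n+1)/3}\big),
\]
uniformly in $w>0$. Corollary \ref{cor:value} expands the value function to arbitrary order. We compute the boundaries up to order $\lambda^{2/3}$ and the value function up to order $\lambda$. The coefficient $y_2^\pm$ contains a term that is absent for power utility.

Two conclusions are weaker than in the homothetic case. Our shadow prices are approximate, although the duality gap can be made smaller than any given power of $\lambda$ (Theorem \ref{thm:dual}). Moreover, our series are only asymptotic. For the boundaries this is unavoidable: by Theorem \ref{thm:div}, their coefficients can grow arbitrarily fast.

The main device is to describe the value function by its indifference curves. Optimal trades move along these curves, so the gradient constraints become one-dimensional and can be met exactly. Each order of the expansion then requires only a polynomial division and one linear equation. The stretched variable and the leading-order profile go back to Whalley and Wilmott \cite{ww}, and the first step of our recursion corresponds to the corrector equations of \cite{st}. Verification by approximate shadow prices was used at the leading order in \cite{kmk17} and, rigorously, by Kallsen and Li \cite{kl}. A separate local argument is needed to pass from the value function to the true boundaries.

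Section 2 states the problem and the assumptions, and Section 3 motivates the ansatz. In Section 4 we solve the recursion and construct a policy together with an approximate shadow price. Sections 5 and 6 contain the expansions of the value function and of the no-trade region. Section 7 deals with divergence.

\section{The Merton problem with transaction costs}

Let $W$ be a Brownian motion with its augmented filtration. The bond price is $1$. The stock is bought at the price $S$ and sold at $(1-\lambda)S$, where $\lambda\in(0,1)$ and
\[
dS_t/S_t=\mu\,dt+\sigma\,dW_t,\qquad \mu,\sigma>0 .
\]
We fix an impatience rate $\delta>0$ and put
\[
\eps=\lambda^{1/3},\qquad \theta=\mu/\sigma^2,\qquad \nu=\mu/\sigma,\qquad \beta_*=1+2\delta/\nu^2 .
\]
Let $\cS$ be the algebra of smooth functions $f$ on $(0,\infty)$ such that $(z\,d/dz)^kf$ is bounded for every $k\ge0$. We write $z\cS=\{zf(z):f\in\cS\}$.

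\begin{standingassumption}\label{a:utility}
The utility function $U\in C^\infty(0,\infty)$ satisfies $U'>0>U''$. With $r=-U'/U''$, the function $r(\kappa)/\kappa$ belongs to $\cS$, and
\[
0<\inf_{\kappa>0} r(\kappa)/\kappa\le\sup_{\kappa>0} r(\kappa)/\kappa<\beta_* .
\]
\end{standingassumption}

Fix $0<\beta_1<1<\beta_2<\beta_*$ with $\beta_1\le r(\kappa)/\kappa\le\beta_2$. The Inada conditions hold. We write $I=(U')^{-1}$ and $\tilde U(p)=\sup_{\kappa>0}(U(\kappa)-p\kappa)$, so that $\tilde U'=-I$.

A \emph{policy} consists of a progressive, locally integrable consumption rate $\kappa\ge0$ and of cumulative purchases and sales $L^\uparrow,L^\downarrow$. The latter are adapted, right-continuous, nondecreasing, and zero at time $0-$. The bond position $X$ and the stock position $Y$, valued at the ask price, start from $(X_{0-},Y_{0-})=(x,y)$ and follow
\[
dX_t=-\kappa_t\,dt-dL^\uparrow_t+(1-\lambda)\,dL^\downarrow_t,\qquad
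dY_t=Y_{t-}\,dS_t/S_t+dL^\uparrow_t-dL^\downarrow_t .
\]
The policy is \emph{admissible} if $(X,Y)$ stays in the closure of $\cK=\{x+y-\lambda y^+>0\}$.

\begin{definition}[Primal problem]
For $(x,y)\in\cK$, the \emph{value function} $u_\lambda(x,y)$ is the supremum over admissible policies of
\[
J(\kappa)=E\int_0^\infty e^{-\delta t}U(\kappa_t)\,dt .
\]
Here $U(0)=U(0+)$, and $J=-\infty$ if the negative part is not integrable.
\end{definition}

The function $u_\lambda$ is concave. Put $e_-=(1,-1)$ and $e_+=(\lambda-1,1)$. Purchases move the position in the direction $-e_-$ and sales in the direction $-e_+$. Hence $u_\lambda$ is nondecreasing along $e_\pm$.

\begin{definition}
A point $\bx\in\cK$ is in the \emph{buying region} if $u_\lambda(\bx-he_-)=u_\lambda(\bx)$ for some $h>0$, and in the \emph{selling region} if $u_\lambda(\bx-he_+)=u_\lambda(\bx)$ for some $h>0$. The remaining points form the \emph{no-trade region}.
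\end{definition}

We use the following standard fact \cite[Theorem 2.1]{st}. If $U$ is $C^2$, increasing and strictly concave, and $u_\lambda$ is locally bounded, then $u_\lambda$ is a viscosity solution in $\cK$ of
\begin{equation}\label{eq:hjb}
\min\{-H[u],\ \nabla u\cdot e_-,\ \nabla u\cdot e_+\}=0,
\end{equation}
where $H[u]=\frac{\sigma^2}{2}y^2u_{yy}+\mu yu_y-\delta u+\tilde U(u_x)$.

Let $\tilde S$ be a continuous semimartingale with values in $[(1-\lambda)S,S]$. We denote by $u_{\tilde S}(x,y)$ the supremum of $J(\kappa)$ over all $\kappa$ for which some predictable $\tilde S$-integrable $\varphi$ keeps the frictionless wealth
\begin{equation}\label{eq:wealth}
x+y\tilde S_0/S_0+\int_0^t\varphi\,d\tilde S-\int_0^t\kappa_\tau\,d\tau
\end{equation}
nonnegative. For an admissible policy and $\varphi=Y_-/S$, integration by parts shows that \eqref{eq:wealth} dominates $X+Y\tilde S/S\ge0$. Thus $u_\lambda\le u_{\tilde S}$. If equality holds, $\tilde S$ is called a \emph{shadow price}.

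We next recall the frictionless solution, which is linear in the marginal utility variable \cite{klss}. Put
\[
i(s)=I(e^{-s}),\qquad \Gamma(s)=\frac{2}{\nu^2\beta_*}\min\{1,e^{\beta_*s}\},\qquad \zeta=\Gamma*i .
\]
The kernel $\Gamma$ is a fundamental solution of $-\frac{\nu^2}{2}(\partial_s^2-\beta_*\partial_s)$. From $i'=r(i)$ we get $\beta_1\le i'/i\le\beta_2$ and $|i^{(k)}|\le C_ki$. The function $\Gamma(s)(e^{-\beta_1s}+e^{-\beta_2s})$ is integrable. Therefore $\zeta$ is smooth and comparable to $i$, and
\begin{equation}\label{eq:zeta}
\beta_1\le\zeta'/\zeta\le\beta_2,\qquad|\zeta^{(k)}|\le C_k\zeta,\qquad \tfrac{\nu^2}{2}(\zeta''-\beta_*\zeta')=-i .
\end{equation}
In particular, $z=\zeta(s)$ maps $\mathbb R$ bijectively onto $(0,\infty)$. Define
\begin{equation}\label{eq:u0}
c(z)=i(s),\qquad R(z)=\zeta'(s),\qquad \delta u_0(z)=\tilde U(e^{-s})+\tfrac{\nu^2}{2}\zeta'(s)e^{-s},
\end{equation}
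and
\[
m=\theta R,\qquad \alpha=1-m',\qquad \cL=\tfrac{\sigma^2}{2}m^2\partial_z^2-c\,\partial_z .
\]
Differentiating \eqref{eq:u0} and using \eqref{eq:zeta} gives $u_0'(z)=e^{-s}$, and hence $R=-u_0'/u_0''$. The functions $u_0$, $c$ and $m$ are the classical frictionless value, consumption rate and stock position at wealth $z$. Our proofs use only the formulas above.

\begin{lemma}\label{lem:merton}
The functions $R/z$, $c/z$ and their reciprocals belong to $\cS$. The operator $\cL$ is a bijection of $z\cS$, with inverse $f\mapsto-\Gamma*f$ in the variable $s$. Moreover, $\cL m=-\theta\,r(c)$ and $\inf r'\le R'\le\sup r'$.
\end{lemma}

\begin{proof}
We have $z\partial_z=(\zeta/\zeta')\partial_s$. By \eqref{eq:zeta}, $\cS$ therefore consists of the functions that are bounded together with all their $s$-derivatives. This gives the first claim. The last relation in \eqref{eq:zeta} yields $\cL=\frac{\nu^2}{2}(\partial_s^2-\beta_*\partial_s)$. Since $\Gamma*\zeta\le C\zeta$, convolution with $-\Gamma$ is a right inverse of $\cL$ on $z\cS$. The kernel of $\cL$ is spanned by $1$ and $e^{\beta_*s}$, so it meets $z\cS$ only in $0$. Finally, $\cL\zeta'=-i'=-r(c)$, and $R'=(\Gamma*i'')/(\Gamma*i')$ is a weighted average of $i''/i'=r'(i)$.
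\end{proof}

\begin{standingassumption}\label{a:nondeg}
$\inf_{z>0}|\alpha(z)|>0$.
\end{standingassumption}

\begin{remark}
By Lemma \ref{lem:merton}, Assumption \ref{a:nondeg} holds if $\theta\sup r'<1$ or $\theta\inf r'>1$. For example, let $I(p)$ be a finite positive combination of powers $p^{-\beta}$, with exponents in a compact subinterval of $(0,\beta_*)$ that does not contain $1/\theta$. Then both assumptions hold. For a single power, they say that the frictionless problem is well posed and that the Merton proportion is not $1$. Some nondegeneracy is necessary, because the orders of the expansion change when this proportion equals $1$; see \cite{hht}.
\end{remark}

From now on, $C$ denotes positive constants that may depend on $\mu,\sigma,\delta,U$ and the order of the expansion. Unless stated otherwise, they depend neither on $\lambda$ nor on the position. The same applies to the constants in $O(\cdot)$ and to the meaning of ``small $\lambda$''.

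\section{Heuristic derivation of the indifference curves}

This section motivates our ansatz. The identities \eqref{eq:Zder}--\eqref{eq:K} and \eqref{eq:psider}--\eqref{eq:Phi0} are exact and will be used in the proofs.

We seek the value function in the form $V=u_0(Z)$, where the certainty equivalent $Z=Z(x,y)$ solves
\begin{equation}\label{eq:Z}
x+y=Z+\psi(Z,y).
\end{equation}
Thus $y\mapsto(z+\psi(z,y)-y,\,y)$ is the indifference curve of level $u_0(z)$. For any $C^2$ function $\psi$ with $\psi_z>-1$, implicit differentiation gives
\begin{equation}\label{eq:Zder}
Z_x=\frac1{1+\psi_z},\qquad Z_y=q:=\frac{1-\psi_y}{1+\psi_z},\qquad Z_{yy}=-\frac{\psi_{yy}+2q\psi_{zy}+q^2\psi_{zz}}{1+\psi_z}.
\end{equation}
In particular $V_y=(1-\psi_y)V_x$, and the gradient constraints in \eqref{eq:hjb} become $0\le\psi_y\le\lambda$. Using \eqref{eq:u0} and completing the square, we find
\begin{equation}\label{eq:F}
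-\frac{H[V]}{u_0'(z)}=\frac{\sigma^2}{2R}(qy-m)^2+\frac{\sigma^2y^2}{2}\,\frac{\psi_{yy}+2q\psi_{zy}+q^2\psi_{zz}}{1+\psi_z}-K(z,\psi_z)
\end{equation}
at $z=Z$, where
\begin{equation}\label{eq:K}
K(z,p)=\frac{\tilde U(u_0'(z)/(1+p))-\tilde U(u_0'(z))}{u_0'(z)}=\int_0^{\log(1+p)}e^{-\tau}i(s+\tau)\,d\tau .
\end{equation}
Note that $K(z,0)=0$ and $K_p(z,0)=c(z)$.

We expect $\psi_y$ to rise from $0$ to $\lambda$ across a band of width $O(\eps z)$ around $m(z)$, with smooth pasting at both edges. We parametrize the band by $\xi\in[-1,1]$ and set
\begin{equation}\label{eq:ansatz}
\begin{aligned}
y&=m(z)+\eps B(z,\xi), & B&=a(z)+b(z)\xi,\\
\psi&=\eps^2A(z)+\eps^4Q(z,\xi), & Q&=b(z)\int_{-1}^\xi G(z,\xi')\,d\xi',\\
G&=G_0(\xi)+(1-\xi^2)^2P(z,\xi),\quad & G_0&=(2+3\xi-\xi^3)/4 .
\end{aligned}
\end{equation}
The unknowns $A,a,b,P$ also depend on $\eps$. With $M=m'+\eps B_z$, we have $\xi_y=1/(\eps b)$ and $\xi_z=-M/(\eps b)$. The derivatives of $\psi$ in the variables $(z,y)$ are therefore
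\begin{equation}\label{eq:psider}
\begin{gathered}
\psi_y=\eps^3G,\qquad\psi_z=\eps^2(A'-\eps MG+\eps^2Q_z),\\
\psi_{yy}=\eps^2G_\xi/b,\qquad\psi_{zy}=\eps^2(\eps G_z-MG_\xi/b),\\
\psi_{zz}=\eps^2\big(A''+M^2G_\xi/b-\eps M_zG-2\eps MG_z+\eps^2Q_{zz}\big).
\end{gathered}
\end{equation}
On the right, $z$-derivatives are taken at fixed $\xi$. The boundary conditions $\psi_y=0$ at $\xi=-1$, $\psi_y=\lambda$ at $\xi=1$, and $\psi_{yy}=0$ at $\xi=\pm1$ hold for every choice of the unknowns. The right side of \eqref{eq:F} equals $\eps^2\Phi$, where
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi={}&\frac{\sigma^2}{2R}\Big(\frac{qy-m}{\eps}\Big)^2-\frac{K(z,\psi_z)}{\eps^2}
+\frac{\sigma^2y^2}{2(1+\psi_z)}\Big[(1-qM)^2\frac{G_\xi}{b}+q^2A''\\
&\qquad+2\eps q(1-qM)G_z-\eps q^2M_zG+\eps^2q^2Q_{zz}\Big].
\end{aligned}
\end{equation}
It remains to solve $\Phi=0$. Since $q-1$ and $\psi_z$ are divisible by $\eps^2$, the function $\Phi$ is smooth at $\eps=0$, where it reduces to
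\begin{equation}\label{eq:Phi0}
\frac{\sigma^2B^2}{2R}+\frac{\sigma^2m^2\alpha^2}{2b}G_\xi+\cL A .
\end{equation}
As $G_0'=\frac34(1-\xi^2)$, this expression vanishes for
\begin{equation}\label{eq:order0}
a_0=0,\qquad P_0=0,\qquad b_0=\Big(\frac34Rm^2\alpha^2\Big)^{1/3},\qquad A_0=-\cL^{-1}\Big(\frac{\sigma^2b_0^2}{2R}\Big).
\end{equation}
Here $b_0$ and $A_0$ are the leading-order half-width and certainty equivalent loss of \cite{st,kmk17}. Both belong to $z\cS$, and $b_0/z$ is bounded away from zero by Assumption~\ref{a:nondeg}.

\section{Construction of the approximate shadow price}

Call a smooth function on $(0,\infty)\times[-1,1]\times[-\eps_0,\eps_0]$, for some $\eps_0>0$, \emph{tame} if it is bounded together with each of its derivatives in $(\log z,\xi,\eps)$. We write $\cS[\xi]$ for the polynomials in $\xi$ with coefficients in $\cS$.

\begin{lemma}\label{lem:rec}
The functions \eqref{eq:order0} extend to sequences $A_n,a_n,b_n\in z\cS$ and $P_n\in\cS[\xi]$ with the following property. For every $N\ge0$, the choice
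\begin{equation}\label{eq:trunc}
(A,a,b,P)=\sum_{n=0}^N\eps^n(A_n,a_n,b_n,P_n)
\end{equation}
makes $\Phi/(\eps^{N+1}z)$ tame.
\end{lemma}

\begin{proof}
By \eqref{eq:K}, all derivatives of $K(z,p)/z$ in $(\log z,p)$ are bounded for $|p|\le1/2$. Hence $\Phi/z$ is tame for any sum \eqref{eq:trunc} that starts with \eqref{eq:order0} and has terms in the stated spaces. Its Taylor coefficients in $\eps$ lie in $\cS[\xi]$, because the denominators $b$ and $1+\psi_z$ do not depend on $\xi$ at $\eps=0$. By Taylor's formula, it suffices to make these coefficients vanish one after another.

Let $n\ge1$, and suppose that the terms of index less than $n$ have been chosen. Let $-f_n\in z\cS[\xi]$ be the coefficient of $\eps^n$ in $\Phi$ for the truncation at $N=n-1$. Terms of index $n$ do not affect the lower coefficients. They enter the $n$-th coefficient only through the linearization of \eqref{eq:Phi0} at \eqref{eq:order0}. Put $B_n=a_n+b_n\xi$, $G_n=(1-\xi^2)^2P_n$, and
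\begin{equation}\label{eq:gn}
g_n=G_n-\frac{G_0'B_n}{b_0},\qquad \rho=\frac{\sigma^2m^2\alpha^2}{2b_0}=\frac{2\sigma^2b_0^2}{3R}.
\end{equation}
The linearization is
\[
\frac{\sigma^2b_0\xi B_n}{R}+\rho\Big(\partial_\xi G_n-\frac{G_0'b_n}{b_0}\Big)+\cL A_n=\rho\,\partial_\xi g_n+\cL A_n ,
\]
and it has to equal $f_n$. With $\bar f_n=\frac12\int_{-1}^1f_n\,d\xi$, this is achieved by
\begin{equation}\label{eq:rec}
A_n=\cL^{-1}\bar f_n,\qquad g_n=\frac1\rho\int_{-1}^\xi(f_n-\bar f_n)\,d\xi' .
\end{equation}
This $g_n\in\cS[\xi]$ vanishes at $\xi=\pm1$. Division of the polynomial $g_n/(1-\xi^2)$ by $1-\xi^2$ gives
\[
\frac{g_n}{1-\xi^2}=(1-\xi^2)P_n-\frac{3}{4b_0}(a_n+b_n\xi)
\]
for unique $P_n\in\cS[\xi]$ and $a_n,b_n\in z\cS$. This is the representation \eqref{eq:gn}.
\end{proof}

By \eqref{eq:gn} and \eqref{eq:rec}, the edges of the band are determined by
\begin{equation}\label{eq:edge}
B_n(\pm1)=\pm\frac{2b_0}{3}\,\partial_\xi g_n(\pm1)=\pm\frac{R}{\sigma^2b_0}\big(f_n(\pm1)-\bar f_n\big),\qquad n\ge1.
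\end{equation}
We carry out the first step. For $N=0$ we have $(qy-m)/\eps=b_0\xi-\eps mA_0'+O(\eps^2z)$ and $M=m'+\eps b_0'\xi$. Hence \eqref{eq:Phi} gives
\begin{equation}\label{eq:f1}
f_1=G_0\,\cL m+\sigma^2b_0(\theta A_0'-mA_0'')\xi-\sigma^2m\alpha\Big(\alpha-\frac{mb_0'}{b_0}\Big)\xi G_0' .
\end{equation}
The last two terms are odd in $\xi$, so $\bar f_1=\frac12\cL m$. Using \eqref{eq:edge} and $\cL m=-\theta r(c)$, we obtain
\begin{equation}\label{eq:order1}
A_1=\frac m2,\qquad b_1=0,\qquad a_1=m(A_0'-RA_0'')-\frac{m\,r(c)}{2\sigma^2b_0}.
\end{equation}

Now fix $N\ge0$ and use \eqref{eq:trunc}. Extend $G$ by $0$ for $\xi<-1$ and by $1$ for $\xi>1$. Then \eqref{eq:ansatz} defines $\psi(z,y)$ for all $z>0$ and $y\in\mathbb R$. We write $m_\pm(z)=m(z)+\eps B(z,\pm1)$.

\begin{lemma}\label{lem:V}
For small $\lambda$, equation \eqref{eq:Z} defines a $C^2$ function $Z$ on $\cK$, which is within a factor $2$ of $x+y-\lambda y^+$. With $V=u_0(Z)$, the following statements hold.
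\begin{enumerate}
\item On $\cK$ we have $|\nabla Z|\le2$, $|\nabla^2Z|\le C\eps^2/Z$, $|\nabla^2V|\le Cu_0'(Z)/Z$, and
\begin{equation}\label{eq:constraints}
\nabla V\cdot e_-=\lambda GV_x,\qquad\nabla V\cdot e_+=\lambda(1-G)V_x .
\end{equation}
\item On the \emph{band} $\{m_-(Z)\le y\le m_+(Z)\}$, the function $V$ is smooth up to the boundary, $\min\{G,1-G\}\ge(1-|\xi|)^2/C$, and
\[
|H[V]|\le C\eps^{N+3}Zu_0'(Z),\qquad|\nabla H[V]|\le C\eps^{N+2}u_0'(Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The extension of $G$ is $C^1$, and $G_{zz}$ is continuous. Hence $\psi$ is $C^2$. We have
\begin{equation}\label{eq:outside}
\psi=\begin{cases}\eps^2A(z),&\xi\le-1,\\ \eps^2A(z)+\eps^4Q(z,1)+\lambda(y-m_+(z)),&\xi\ge1.\end{cases}
\end{equation}
Together with \eqref{eq:psider}, this gives $|\nabla\psi|+z|\nabla^2\psi|\le C\eps^2$ everywhere, and $\psi(0+,y)=\lambda y^+$. So $z\mapsto z+\psi(z,y)$ maps $(0,\infty)$ onto $(\lambda y^+,\infty)$ with slope $1+O(\eps^2)$. The claims on $Z$ and statement (1) follow by implicit differentiation.

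In the band, $G_\xi=(1-\xi^2)(\frac34+O(\eps))$ because $P_0=0$. This gives the bound on $G$. Finally, $H[V]=-\eps^2u_0'(Z)\Phi$ and $|\nabla\xi|\le C/(\eps Z)$ there, so Lemma \ref{lem:rec} gives the remaining estimates.
\end{proof}

The policy attached to $V$ consumes at the rate $I(V_x)$ and is reflected at the edges of the band.

\begin{lemma}\label{lem:policy}
Let $\lambda$ be small, $(x,y)\in\cK$, and $z=Z(x,y)$. There is an admissible policy with the following properties. If $(x,y)$ is outside the band, an initial trade moves it along $\{Z=z\}$ to the nearer edge. Afterwards $(X,Y)$ is continuous and stays in the band. Purchases occur only at $\xi=-1$, sales occur only at $\xi=1$, and $\kappa_t=I(V_x(X_t,Y_t))$.

Moreover, there is $\eta>0$, independent of $\lambda,x,y$, such that $Z_t=Z(X_t,Y_t)$ satisfies
\begin{equation}\label{eq:moment}
e^{-\delta t}\big\|Z_tu_0'(Z_t)+|u_0(Z_t)-u_0(z)|+|U(\kappa_t)-U(\kappa_0)|\big\|_{L^{1+\eta}}\le Czu_0'(z)e^{-\eta t}.
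\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:outside}, the curve $\{Z=z\}$ is a ray in the direction $e_-$ below the band and a ray in the direction $e_+$ above it. This provides the initial trade.

The coordinates $(\log Z,\xi)$ map the band onto the strip $\mathbb R\times[-1,1]$. By \eqref{eq:constraints}, purchases at $\xi=-1$ and sales at $\xi=1$ leave $Z$ unchanged. They therefore point along the inner normal of the strip. For fixed $\eps$, the diffusion with generator
\[
\cA=\tfrac{\sigma^2}{2}y^2\partial_y^2+\mu y\partial_y-I(V_x)\partial_x
\]
has bounded Lipschitz coefficients in these coordinates, since $I(V_x)=i(s+\log(1+\psi_z))$. An equation with such coefficients and normal reflection in a convex planar domain has a global strong solution \cite{tanaka}. Transforming back gives the policy. It is admissible because the band lies in $\cK$.

In the band, $y=m(Z)(1+O(\eps))$ and $\kappa=c(Z)(1+O(\eps^2))$. Put $s_t=\zeta^{-1}(Z_t)$. It\^o's formula, Lemma \ref{lem:V} and \eqref{eq:zeta} give
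\begin{equation}\label{eq:s}
ds_t=\big(\tfrac{\nu^2}{2}-\delta+O(\eps)\big)dt+\big(\nu+O(\eps)\big)dW_t .
\end{equation}
For $\beta\in\{\beta_1,\beta_2\}$ and $\eta\in(0,1)$, it follows that
\[
e^{-\delta t}\big\|e^{(\beta-1)(s_t-s_0)}\big\|_{L^{1+\eta}}\le\exp\Big(t\big(\tfrac{\nu^2}{2}\beta(\beta-\beta_*)+C(\eps+\eta)\big)\Big).
\]
This is at most $e^{-\eta t}$ if $\eta$ and $\eps$ are small. The $s$-derivatives of $u_0(\zeta(s))$ and $U(i(s))$ are bounded by $C\zeta(s)e^{-s}$. By \eqref{eq:zeta} and $\beta_1<1<\beta_2$, the random variable in \eqref{eq:moment} is thus at most $Czu_0'(z)\sum_{j=1}^2e^{(\beta_j-1)(s_t-s_0)}$.
\end{proof}

The candidate shadow price is the marginal rate of substitution of $V$ along this policy. As in \cite{gms}, smooth pasting removes the local time terms from its dynamics.

\begin{proposition}\label{prop:shadow}
Let $\lambda$ be small. Along the policy of Lemma \ref{lem:policy}, put
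\[
p_t=V_x(X_t,Y_t),\qquad\tilde S_t=S_tV_y(X_t,Y_t)/p_t .
\]
Then $\tilde S$ is an It\^o process with values in $[(1-\lambda)S,S]$. There is a process $\Lambda$ with $\Lambda_0=1$ and $d\Lambda_t/\Lambda_t=k_t\,dt+l_t\,dW_t$, where $|k|+|l|\le C\eps^{N+2}$, such that $D_t=e^{-\delta t}p_t\Lambda_t$ and $D_t\tilde S_t$ are martingales.
\end{proposition}

\begin{proof}
We have $\tilde S=(1-\lambda G)S$ with $0\le G\le1$. The function $V$ is $C^2$, and $\nabla V\cdot e_\pm$ vanishes on $\{\pm\xi\ge1\}$. Hence $\nabla V_x\cdot e_\pm=\nabla V_y\cdot e_\pm=0$ at $\xi=\pm1$. So $D^0_t=e^{-\delta t}V_x$ and $D^1_t=e^{-\delta t}S_tV_y$, evaluated along the policy, are It\^o processes. Write $dD^j/D^j=\mu_j\,dt+\sigma_j\,dW$. In the band,
\[
\partial_xH[V]=(\cA-\delta)V_x,\qquad\partial_yH[V]=(\cA-\delta+\mu)V_y+\sigma^2yV_{yy}.
\]
It follows that $\mu_0=\partial_xH[V]/V_x$ and $\mu_1=\partial_yH[V]/V_y$. By Lemma \ref{lem:V}, both are $O(\eps^{N+2})$, and $\sigma_0,\sigma_1$ are bounded. Furthermore,
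\[
\sigma_1-\sigma_0=\sigma-\frac{\sigma y\psi_{yy}}{1-\psi_y}=\sigma+O(\eps^2).
\]
Take $l=-(\mu_1-\mu_0)/(\sigma_1-\sigma_0)$ and $k=-\mu_0-\sigma_0l$. Then $D^0\Lambda$ and $D^1\Lambda$ have zero drift and bounded volatility.
\end{proof}

\section{Duality and asymptotic expansion of the value function}

We now show that $V$ approximates the value function, and that the policy and $\tilde S$ nearly close the duality gap.

\begin{theorem}\label{thm:dual}
Suppose that Assumptions \ref{a:utility} and \ref{a:nondeg} hold, and fix $N\ge0$. For small $\lambda$ and all $(x,y)\in\cK$, let $z=Z(x,y)$, and let $\kappa$ and $\tilde S$ be as in Lemma \ref{lem:policy} and Proposition \ref{prop:shadow}. Then
\begin{gather}
J(\kappa)\le u_\lambda(x,y)\le u_{\tilde S}(x,y)\le J(\kappa)+C\lambda^{(2N+4)/3}zu_0'(z),\label{eq:gap}\\
|u_\lambda(x,y)-V(x,y)|\le C\lambda^{(N+3)/3}zu_0'(z).\label{eq:approx}
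\end{gather}
\end{theorem}

\begin{proof}
By \eqref{eq:s}, all powers of $Z_t$, $p_t$ and $\Lambda_t$ have expectations that are bounded on bounded time intervals. So the stochastic integrals arising along our policy are martingales. Since $V$ does not change when the policy trades, It\^o's formula gives
\[
E\big[e^{-\delta T}u_0(Z_T)\big]+E\int_0^Te^{-\delta t}U(\kappa_t)\,dt=V(x,y)+E\int_0^Te^{-\delta t}H[V](X_t,Y_t)\,dt .
\]
Let $T\to\infty$, using \eqref{eq:moment} and Lemma \ref{lem:V}. We obtain $|J(\kappa)-V(x,y)|\le C\eps^{N+3}zu_0'(z)$. It therefore suffices to prove the last inequality in \eqref{eq:gap}.

Let $\kappa'$ be any consumption rate with a nonnegative wealth process $\tilde X'$ of the form \eqref{eq:wealth}. Then $D\tilde X'+\int D\kappa'\,dt$ is a nonnegative local martingale. Hence
\begin{equation}\label{eq:budget}
E\int_0^\infty D_t\kappa'_t\,dt\le D_0(x+y\tilde S_0/S_0).
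\end{equation}
Our own policy buys only when $\tilde S=S$ and sells only when $\tilde S=(1-\lambda)S$, and this includes the initial trade. Its wealth \eqref{eq:wealth} is therefore
\[
\tilde X=X+Y(1-\psi_y)=Z+\psi-Y\psi_y=Z(1+O(\eps^2)).
\]
Each $L^j$-norm of $\Lambda_T$ is at most $e^{C_j\eps T}$. By \eqref{eq:moment} and H\"older's inequality, $E[D_T\tilde X_T]\to0$ for small $\eps$. Thus \eqref{eq:budget} is an equality for $\kappa$.

We have $U(\kappa')\le\tilde U(p\Lambda)+p\Lambda\kappa'$ and $U(\kappa)=\tilde U(p)+p\kappa$, where $\kappa=I(p)$. Combining this with the two budget relations yields
\[
J(\kappa')-J(\kappa)\le E\int_0^\infty e^{-\delta t}\big[\tilde U(p_t\Lambda_t)-\tilde U(p_t)+(\Lambda_t-1)p_tI(p_t)\big]dt .
\]
As a function of $\tau=\log\Lambda_t$, the bracket vanishes at $0$ and has derivative $p_te^\tau(I(p_t)-I(p_te^\tau))$. Since $0<i'/i\le\beta_2$, the bracket lies between $0$ and $CZ_tu_0'(Z_t)\,\tau^2e^{C|\tau|}$. The bounds on $k$ and $l$ give
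\[
\big\|\tau^2e^{C|\tau|}\big\|_{L^{1+1/\eta}}\le C\eps^{2N+4}(1+t)^2e^{C\eps t}.
\]
H\"older's inequality and \eqref{eq:moment} now prove \eqref{eq:gap}.
\end{proof}

\begin{corollary}\label{cor:value}
Suppose that Assumptions \ref{a:utility} and \ref{a:nondeg} hold, and fix $(x,y)$ with $w=x+y>0$. There are coefficients $v_k(x,y)$, determined by the recursion \eqref{eq:rec}, such that for every $n\ge2$,
\[
u_\lambda(x,y)=u_0(w)-u_0'(w)\sum_{k=2}^nv_k(x,y)\lambda^{k/3}+O(\lambda^{(n+1)/3})\qquad\text{as }\lambda\downarrow0,
\]
with a constant that may depend on $(x,y)$. The first two are
\[
v_2=A_0(w),\qquad v_3=\tfrac12m(w)+(y-m(w))^+ .
\]
\end{corollary}

\begin{proof}
Take $N\ge n$. By \eqref{eq:approx}, we need only show that $Z(x,y)$ is a smooth function of $\eps$ up to $\eps=0$. Its Taylor coefficients up to order $n$ are then independent of $N$, again by \eqref{eq:approx}.

If $y\ne m(w)$, the point lies outside the band for small $\eps$. The implicit function theorem applies to \eqref{eq:Z}, with $\psi$ given by \eqref{eq:outside}. If $y=m(w)$, we apply it to the system
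\[
z+\eps^2A+\eps^4Q=w,\qquad\frac{m(z+\eps^2A+\eps^4Q)-m(z)}{\eps}=B
\]
for $(z,\xi)$. At $\eps=0$ this system reads $z=w$, $b_0(z)\xi=0$, and it is nondegenerate. In all cases, \eqref{eq:order1} gives $Z=w-\eps^2v_2-\eps^3v_3+O(\eps^4)$.
\end{proof}

\section{Asymptotic expansion of the no-trade region}

Closeness of value functions does not by itself locate the free boundaries. As a first step, concavity turns \eqref{eq:approx} into a gradient estimate.

\begin{lemma}\label{lem:grad}
For small $\lambda$, every supergradient $p$ of $u_\lambda$ at a point $\bx\in\cK$ satisfies $|p-\nabla V(\bx)|\le C\eps^{(N+3)/2}u_0'(Z(\bx))$.
\end{lemma}

\begin{proof}
Let $z=Z(\bx)$. By Lemma \ref{lem:V}, the disc of radius $z/4$ about $\bx$ lies in $\cK$, and $z/2\le Z\le2z$ on it. For a unit vector $e$ and $0<h\le z/4$, concavity and \eqref{eq:approx} give
\[
hp\cdot e\ge u_\lambda(\bx+he)-u_\lambda(\bx)\ge h\nabla V(\bx)\cdot e-Cu_0'(z)\big(h^2/z+\eps^{N+3}z\big).
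\]
Take $h=\eps^{(N+3)/2}z$, and let $e$ vary.
\end{proof}

This will show that trading is strictly suboptimal well inside the band. The converse is harder, because we must show that a gradient constraint holds with \emph{exact} equality just outside the band. We compare $u_\lambda$ with its own translates and use a quadratic barrier, in the spirit of the nondegeneracy lemma for the obstacle problem \cite{caffarelli}.

\begin{proposition}\label{prop:locate}
Let $n\ge2$ and $N=4n+3$. For small $\lambda$, a point $(x,y)\in\cK$ with $z=Z(x,y)$ belongs to
\begin{enumerate}
\item the no-trade region if $m_-(z)+\eps^nz\le y\le m_+(z)-\eps^nz$;
\item the buying region if $y<m_-(z)-\eps^nz$;
\item the selling region if $y>m_+(z)+\eps^nz$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $U$ by $(U(z\,\cdot)-\delta u_0(z))/(zu_0'(z))$ only changes the units of wealth and utility. It preserves all preceding estimates and their constants. We may thus assume that $z=1$, $u_0(1)=0$ and $u_0'(1)=1$. Write $u=u_\lambda$. Near $\{Z=1\}$, Lemma \ref{lem:grad} reads
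\begin{equation}\label{eq:grad}
|p-\nabla V|\le C\eps^{2n+3}.
\end{equation}

In case (1) we have $1-|\xi|\ge\eps^{n-1}/C$. So $\nabla V\cdot e_\pm\ge\eps^{2n+1}/C$ by Lemma \ref{lem:V}. By \eqref{eq:grad}, every supergradient satisfies $p\cdot e_\pm>0$. By concavity, every purchase or sale strictly decreases $u$.

We prove (2) and (3) together, using the lower sign for (2) and the upper sign for (3). Put $e=e_\pm$. Let $\bx_*$ and $\bx_0$ be the points of $\{Z=1\}$ with $y=m_\pm(1)$ and $y=m_\pm(1)\pm\eps^n$, respectively. The points in question are $\bx_0+he$ with $h>0$. We must show that $u$ is constant on this ray.

\emph{Step 1: a strict monotonicity.} For $y>0$ we have $H[u]=\frac{\sigma^2}{2}y^2(u_{yy}-\cG(y,u,\nabla u))$, where
\[
\cG(y,v,p)=\frac{2(\delta v-\tilde U(p_1)-\mu yp_2)}{\sigma^2y^2},\qquad\partial_y\cG=-\frac{2}{y^2}(y\cG+\theta p_2).
\]
Consider the triple $(y,V,\nabla V)$ at $\bx_*$. By \eqref{eq:u0} and the normalization, $\cG$ has uniformly bounded first and second derivatives near this triple. At the triple, Lemma~\ref{lem:V} gives
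\[
\cG=V_{yy}+O(\eps^{N+3})=-1/R+O(\eps^2),\qquad p_2=1+O(\eps^2).
\]
Hence $\partial_y\cG=2(y-m)/(Ry^2)+O(\eps^2)$ there, with $y-m=\pm\eps b_0+O(\eps^2)$. Consequently,
\begin{equation}\label{eq:mono}
\pm\partial_y\cG\ge\eps/C
\end{equation}
at all arguments within distance $O(\eps^2)$ of the triple.

\emph{Step 2: a barrier.} Choose $\varrho=\eps^n/C$, with $C$ so large that the closed disc $\mathcal D$ of radius $4\varrho$ about $\bx_0$ does not meet the band. On $\mathcal D$ we have $\nabla V\cdot e=0$ and $\nabla V\cdot e_\mp=\lambda V_x$. By \eqref{eq:grad}, all supergradients at points of $\mathcal D$ satisfy
\begin{equation}\label{eq:other}
0\le p\cdot e\le C\eps^{2n+3},\qquad p\cdot e_\mp>0 .
\end{equation}
Put $\phi(\bx)=\eps^2|\bx-\bx_0|^2$. We claim that
\[
\Psi(\bx,h):=u(\bx+he)-u(\bx)-h\phi(\bx)-h^2\le0\qquad\text{for }|\bx-\bx_0|\le\varrho,\ 0\le h\le\varrho .
\]
Suppose that the maximum of $\Psi$ is positive. Then any maximizer $(\bar\bx,\bar h)$ has $\bar h>0$. By \eqref{eq:other} and concavity,
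\begin{equation}\label{eq:incr}
0\le u(\bar\bx+\bar he)-u(\bar\bx)\le C\eps^{2n+3}\bar h .
\end{equation}
Hence $\phi(\bar\bx)+\bar h\le C\eps^{2n+3}$. Since $\eps^2\varrho^2\ge\eps^{2n+2}/C$, every maximizer is an interior point when $\eps$ is small.

\emph{Step 3: doubling the variables.} For $j\in\mathbb N$, maximize
\[
u(\bx')-u(\bx)-h\phi(\bx)-h^2-\tfrac j2|\bx'-\bx-he|^2
\]
over $\bx'\in\mathcal D$ and $(\bx,h)$ as above. Along a subsequence, the maximizers $(\bx'_j,\bx_j,h_j)$ converge to $(\bar\bx+\bar he,\bar\bx,\bar h)$, where $(\bar\bx,\bar h)$ maximizes $\Psi$. They are therefore eventually interior. The vector $p^j=j(\bx_j'-\bx_j-h_je)$ is then a supergradient of the concave function $u$ at $\bx_j'$. We may assume that $p^j\to\bar p$. Optimality in $h$ gives
\[
p^j\cdot e=\phi(\bx_j)+2h_j>0 .
\]
Together with \eqref{eq:other}, this shows that \emph{both} gradient constraints are strict for $p^j$.

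Now freeze $h=h_j$. The theorem on sums \cite[Theorem 3.2]{cil} provides symmetric matrices $\Xi'\le\Xi$ such that
\[
(p^j,\Xi')\in\bar J^{2,+}u(\bx_j'),\qquad\big(p^j-h_j\nabla\phi(\bx_j),\ \Xi-h_j\nabla^2\phi\big)\in\bar J^{2,-}u(\bx_j).
\]
By Theorem \ref{thm:dual}, $u$ is locally bounded, so it is a viscosity solution of \eqref{eq:hjb}. We use the subsolution property at $\bx_j'$ and the supersolution property at $\bx_j$. Writing $y_j',y_j$ for their second coordinates, we get
\[
\cG(y_j',u(\bx_j'),p^j)\le\Xi'_{22}\le\Xi_{22}\le\cG\big(y_j,u(\bx_j),p^j-h_j\nabla\phi(\bx_j)\big)+2\eps^2h_j .
\]
In the limit,
\[
\cG\big(\bar y\pm\bar h,u(\bar\bx+\bar he),\bar p\big)-\cG\big(\bar y,u(\bar\bx),\bar p-\bar h\nabla\phi(\bar\bx)\big)\le2\eps^2\bar h .
\]
Both arguments are within $O(\eps^2)$ of the triple from Step 1, by \eqref{eq:approx}, \eqref{eq:grad} and $n\ge2$. By \eqref{eq:mono} and \eqref{eq:incr}, the left side is at least $(\eps/C-C\eps^2)\bar h$. As $\bar h>0$, this is a contradiction for small $\eps$. The claim of Step 2 follows.

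In particular, $u(\bx_0+he)-u(\bx_0)\le h^2$ for small $h\ge0$. The function $h\mapsto u(\bx_0+he)$ is concave and nondecreasing on $[0,\infty)$, and its right derivative at $0$ vanishes. It is therefore constant.
\end{proof}

It remains to express the result in terms of wealth.

\begin{theorem}\label{thm:nt}
Suppose that Assumptions \ref{a:utility} and \ref{a:nondeg} hold. There are functions $y_k^\pm\in z\cS$, $k\ge1$, determined by the recursion \eqref{eq:rec}, with the following property. For each $n\ge1$ there are $C,\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0)$ and $(x,y)\in\cK$, with
\[
w=x+y,\qquad\Upsilon^\pm=m(w)+\sum_{k=1}^ny_k^\pm(w)\lambda^{k/3},\qquad\Delta=Cw\lambda^{(n+1)/3},
\]
the point $(x,y)$ belongs to
\begin{enumerate}
\item the no-trade region if $\Upsilon^-+\Delta<y<\Upsilon^+-\Delta$;
\item the buying region if $y<\Upsilon^--\Delta$;
\item the selling region if $y>\Upsilon^++\Delta$.
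\end{enumerate}
With $b_0$ and $A_0$ from \eqref{eq:order0}, the first coefficients are $y_1^\pm=\pm b_0$ and
\begin{equation}\label{eq:y2}
y_2^\pm=-\frac{m\,r(c)}{2\sigma^2b_0}+\big(mA_0'-m'A_0-mRA_0''\big).
\end{equation}
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:locate} with $n+1$ in place of $n$. On the edge $\xi=\pm1$,
\begin{equation}\label{eq:wz}
w=z+\eps^2A(z)+\eps^4Q(z,\pm1).
\end{equation}
By the inverse function theorem in the variable $\log z$, this equation has a unique solution $z_\pm(w)$, and $(z_\pm(w)-w)/(\eps^2w)$ is tame. So the edge is the graph of $\hat m_\pm(w)=m_\pm(z_\pm(w))$, and $\hat m_\pm/w$ is tame. Let $y_k^\pm$ be the $k$-th Taylor coefficient of $\hat m_\pm$ in $\eps$. It involves only terms of index less than $k$ in \eqref{eq:trunc}, so it does not depend on $N\ge k$. Taylor's formula gives $|\hat m_\pm(w)-\Upsilon^\pm|\le C\eps^{n+1}w$.

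For fixed $w$, the function $y\mapsto y-m_\pm(Z(w-y,y))$ vanishes at $\hat m_\pm(w)$. Its derivative is $1+O(\lambda)$, because $Z_y-Z_x=O(\lambda)$. Since $Z\le2w$, statements (1)--(3) follow from Proposition \ref{prop:locate}. Finally, $z_\pm(w)=w-\eps^2A_0(w)+O(\eps^3w)$. Hence $y_2^\pm=a_1\pm b_1-m'A_0$, and \eqref{eq:order1} gives \eqref{eq:y2}.
\end{proof}

\begin{remark}
For logarithmic and power utility, $m$ and $A_0$ are linear in wealth, so the bracket in \eqref{eq:y2} vanishes. For $U=\log$ we have $R=w$ and $r(c)=\delta w$, and thus
\[
\frac{y_1^\pm}{w}=\pm\Big(\frac34\theta^2(1-\theta)^2\Big)^{1/3},\qquad
\frac{y_2^\pm}{w}=-\frac{\delta\theta}{\sigma^2(6\theta^2(1-\theta)^2)^{1/3}} .
\]
These are the coefficients found in \cite{gms}. For power utility one recovers those of \cite[Theorem 4.1]{choi} in the same way. In general, the bracket in \eqref{eq:y2} is $\theta$ times the coefficient of $\eps^2$ in the risk tolerance of $w\mapsto u_0(w-\eps^2A_0(w))$. So the prospect of future costs changes the investor's attitude towards risk, and this displaces both boundaries at order $\lambda^{2/3}$.
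\end{remark}

\section{Divergence of the expansion}

The series in \cite{gms,choi} converge for small $\lambda$. We finish by showing that a compactly supported smooth perturbation of logarithmic marginal utility can destroy convergence.

\begin{theorem}\label{thm:div}
Let $\theta\ne1$, and let $(\omega_k)$ be any sequence of positive numbers. There is a utility function satisfying Assumptions \ref{a:utility} and \ref{a:nondeg}, with $U'(\kappa)=\delta/\kappa$ outside a compact subset of $(0,\infty)$, such that $|y_k^+(1)|\ge\omega_k$ for all $k\ge3$.
\end{theorem}

\begin{proof}
Let $h$ be smooth and supported in $[-1,1]$, with $h(0)=h'(0)=h''(0)=0$ and $\|h\|_{C^3}\le\eta_0$. Put $\zeta=e^s+h$ and $i=\frac{\nu^2}{2}(\beta_*\zeta'-\zeta'')$. For a small fixed $\eta_0$, the relation $I(e^{-s})=i(s)$ defines a utility function of the stated form. It satisfies both assumptions, with $\beta_1,\beta_2$ and a lower bound for $|\alpha|$ that do not depend on $h$. Also $\zeta=\Gamma*i$, so the notation agrees with Section 2. We shall identify the highest derivative of $h$ that occurs in $y_k^+$.

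\emph{Step 1: counting derivatives.} Let $f\in z^d\cS$ depend on $h$, where $d$ is an integer. We say that $f$ has \emph{order $j\ge0$} if, for each $l\ge0$, the supremum of $|(z\partial_z)^l(z^{-d}f)|$ stays bounded whenever $\|h\|_{C^{j+l+2}}$ does. Polynomials in $\xi$ are treated coefficientwise. The functions $R,R',m,m',c,b_0$ and the reciprocals of $R,m,\alpha,b_0$ have order $0$. Differentiation in $z$ raises the order by at most one, and $\partial_p^jK(z,0)$ has order $j-1$ for $j\ge1$. If $f\in z\cS$ has order $j$, then so do $\cL^{-1}f$ and its first two derivatives. This follows from Lemma \ref{lem:merton}, the bound $|\Gamma'|\le\beta_*\Gamma$, and the differential equation.

Call a formal power series in $\eps$ \emph{regular} if its $n$-th coefficient has order $n$ for every $n$. Regular series are stable under sums, products and $\eps\partial_z$. Suppose that $A,A',A'',a,b,P$ are regular. Then so are $M$, $Q$, $1/b$, $\psi_z/\eps^2$ and $(q-1)/\eps^2$. By \eqref{eq:Phi}, $\Phi$ differs from the regular series
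\begin{equation}\label{eq:flat}
\frac{\sigma^2B^2}{2R}+\cL A+\frac{\sigma^2m^2}{2}\Big[(1-M)^2\frac{G_\xi}{b}+2\eps(1-M)G_z-\eps M_zG+\eps^2Q_{zz}\Big]
\end{equation}
by $\eps$ times a regular series. Induction in \eqref{eq:rec} now shows that $f_n$, and hence $A_n,A_n',A_n'',a_n,b_n,P_n$, have order $n$.

\emph{Step 2: the terms of highest order.} Write $\equiv_n$ for equality up to terms of order $n-1$. For regular series $T,T'$ and $n\ge1$, we have $(TT')_n\equiv_nT_nT_0'+T_0T_n'$. Since $\Phi=0$ as a formal series, the $n$-th coefficient of \eqref{eq:flat} has order $n-1$. Put $B_0=b_0\xi$ and $g_j^{[l]}=\partial_z^lG_j-G_0'\,\partial_z^lB_j/b_0$. For $n\ge2$ we obtain
\[
\rho\,\partial_\xi g_n+\cL A_n+\frac{\sigma^2m^2}{2}\Big[2\alpha g_{n-1}^{[1]}-G_0\,\partial_z^2B_{n-2}+\partial_z^2Q_{n-2}\Big]\equiv_n0 ,
\]
where $Q_j$ is the $j$-th coefficient of $Q$. Differentiate in $\xi$, and use $\partial_\xi\partial_z^2Q_{n-2}\equiv_nb_{n-2}''G_0+b_0\partial_z^2G_{n-2}$. This gives
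\begin{equation}\label{eq:top}
\frac{\alpha^2}{b_0}\partial_\xi^2g_n+2\alpha\,\partial_\xi g_{n-1}^{[1]}+b_0\,g_{n-2}^{[2]}\equiv_n0,\qquad g_n(\pm1)=0 .
\end{equation}
For $j\ge1$, Leibniz's rule shows that $g_j^{[l]}\equiv_{j+l}\partial_z^lg_j$. Define
\[
\Pi_j(\xi)=\frac{(1+\xi)(1-\xi)^j+(1-\xi)(-1-\xi)^j}{j!},\qquad\gamma_n=-\frac{3}{4\alpha}\Big(\frac{b_0}{\alpha}\Big)^n\Pi_{n+3}.
\]
We claim that $g_n\equiv_n\gamma_nm^{(n+1)}$ for all $n\ge1$. By \eqref{eq:order0}, $b_0^{(l)}/b_0\equiv_l-2m^{(l+1)}/(3\alpha)$ for $l\ge1$. Hence
\[
g_0^{[2]}\equiv_2\frac{\xi(1-\xi^2)}{2\alpha}\,m'''=\gamma_0m''' .
\]
Similarly, \eqref{eq:rec} and \eqref{eq:f1} give $\alpha^2\partial_\xi g_1/b_0\equiv_1(3\xi^3-\xi)m''/4$, so that
\[
g_1\equiv_1-\frac{b_0(1-\xi^2)(1+3\xi^2)}{16\alpha^2}\,m''=\gamma_1m'' .
\]
The generating function $\sum_j\Pi_j\tau^j=e^{-\tau\xi}((1+\xi)e^\tau+(1-\xi)e^{-\tau})$ is annihilated by $(\partial_\xi+\tau)^2$. Thus $\Pi_j''+2\Pi_{j-1}'+\Pi_{j-2}=0$. Moreover, $\Pi_j(\pm1)=0$ for $j\ge1$. The claim now follows from \eqref{eq:top} by induction.

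By Lagrange inversion in \eqref{eq:wz}, $z_+(w)-w$ is $\eps^2$ times a regular series. Since $m_+'=M(\cdot,1)$ is regular, Taylor's formula shows that the same holds for $\hat m_+-m_+$. Therefore $y_{n+1}^+\equiv_nB_n(1)$. Using \eqref{eq:edge} and $\Pi_j'(1)=-(-2)^j/j!$ for $j\ge2$, we arrive at
\[
y_k^+\equiv_{k-1}\frac{2}{(k+2)!}\Big(-\frac{2b_0}{\alpha}\Big)^km^{(k)},\qquad k\ge2 .
\]

\emph{Step 3: choice of $h$.} At $z=1$ we have $s=0$ and $R=R'=1$. So $b_0(1)$ and $\alpha(1)$ do not depend on $h$. Also, $m^{(k)}(1)-\theta h^{(k+1)}(0)$ is a polynomial in lower derivatives of $h$ at $0$. Consequently,
\[
\big|y_k^+(1)-d_kh^{(k+1)}(0)\big|\le F_k(\|h\|_{C^k}),
\]
where the constants $d_k\neq0$ and the finite nondecreasing functions $F_k$ do not depend on $h$.

We now proceed as in Borel's lemma. Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ near $0$. Let $h=\sum_{k\ge3}h_k$, where $h_k(s)=\tau_ks^{k+1}\chi(s/\ell_k)/(k+1)!$. Given $h_3,\dots,h_{k-1}$, first choose $\tau_k$ such that
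\[
|d_k\tau_k|\ge\omega_k+F_k\Big(\eta_0+\sum_{j<k}\|h_j\|_{C^k}\Big).
\]
Then choose $\ell_k\in(0,1)$ so small that $\|h_k\|_{C^k}\le2^{-k}\eta_0$. The sum $h$ is smooth and has the properties required at the start of the proof. It satisfies $h^{(k+1)}(0)=\tau_k$ and $\|h\|_{C^k}\le\eta_0+\sum_{j<k}\|h_j\|_{C^k}$. Hence $|y_k^+(1)|\ge\omega_k$.
\end{proof}

The utility function in Theorem \ref{thm:div} is not analytic. We do not know whether the series converge for analytic non-homothetic utilities.

\begin{thebibliography}{99}

\bibitem{caffarelli} L.~A. Caffarelli. The obstacle problem revisited. \emph{J. Fourier Anal. Appl.} 4 (1998), 383--402.

\bibitem{choi} J.~H. Choi. Asymptotic analysis for Merton's problem with transaction costs in power utility case. \emph{Stochastics} 86 (2014). arXiv:1309.3721.

\bibitem{csz} J.~H. Choi, M. S\^{\i}rbu, and G. \v{Z}itkovi\'c. Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs. \emph{SIAM J. Control Optim.} 51 (2013). arXiv:1204.0305.

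\bibitem{cil} M.~G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{dn} M.~H.~A. Davis and A.~R. Norman. Portfolio selection with transaction costs. \emph{Math. Oper. Res.} 15 (1990), 676--713.

\bibitem{gms} S. Gerhold, J. Muhle-Karbe, and W. Schachermayer. Asymptotics and duality for the Davis and Norman problem. \emph{Stochastics} 84 (2012). arXiv:1010.0627.

\bibitem{hht} M. Herdegen, D. Hobson, and A.~S.~L. Tse. Portfolio optimization under transaction costs with recursive preferences. arXiv:2402.08387, 2024.

\bibitem{js} K. Jane\v{c}ek and S.~E. Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. \emph{Finance Stoch.} 8 (2004), 181--206.

\bibitem{kl} J. Kallsen and S. Li. Portfolio optimization under small transaction costs: a convex duality approach. arXiv:1309.3479, 2013.

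\bibitem{kmk10} J. Kallsen and J. Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. \emph{Ann. Appl. Probab.} 20 (2010), 1341--1358.

\bibitem{kmk17} J. Kallsen and J. Muhle-Karbe. The general structure of optimal investment and consumption with small transaction costs. \emph{Math. Finance} 27 (2017). arXiv:1303.3148.

\bibitem{klss} I. Karatzas, J.~P. Lehoczky, S.~P. Sethi, and S.~E. Shreve. Explicit solution of a general consumption/investment problem. \emph{Math. Oper. Res.} 11 (1986), 261--294.

\bibitem{mc} M.~J.~P. Magill and G.~M. Constantinides. Portfolio selection with transactions costs. \emph{J. Econom. Theory} 13 (1976), 245--263.

\bibitem{merton} R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{pst} D. Possama\"{\i}, H.~M. Soner, and N. Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations} 40 (2015). arXiv:1212.6275.

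\bibitem{ss} S.~E. Shreve and H.~M. Soner. Optimal investment and consumption with transaction costs. \emph{Ann. Appl. Probab.} 4 (1994), 609--692.

\bibitem{st} H.~M. Soner and N. Touzi. Homogenization and asymptotics for small transaction costs. \emph{SIAM J. Control Optim.} 51 (2013). arXiv:1202.6131.

\bibitem{tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9 (1979), 163--177.

\bibitem{ww} A.~E. Whalley and P. Wilmott. An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. \emph{Math. Finance} 7 (1997), 307--324.

\end{thebibliography}

\end{document}
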